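# Assumption-Free and Efficient Confidence Intervals for Cross-Validation in Semi-Supervised Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation is the usual way to evaluate a prediction rule when labels are too scarce to hold out. Its standard error bars require the learning algorithm to be stable, and stability cannot be verified from the sample. We show that unlabeled data remove the need for this assumption. We prove an exponential inequality for the cross-validation error that holds for every algorithm and has a variance term computable from refits and unlabeled covariates. It yields a finite-sample confidence interval for the Brier score or misclassification rate of the rule trained on all the labels, under simple or stratified sampling.

When the algorithm happens to be stable, the interval is asymptotically as short as the normal interval from an independent validation sample of the same size. For a possibly misspecified logistic model with $p$ coefficients, this holds when $p=o(n)$ for the Brier score and when $p=o(\sqrt n)$ for the misclassification rate. Lower bounds show that the required order of stability is sharp, among all procedures for the Brier score and among procedures that refit on subsets for the misclassification rate. Without unlabeled data, no interval has both properties.

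## 1 Introduction

In semi-supervised settings, covariates are abundant and outcomes are expensive. Phenotyping from electronic health records is a typical case. A few hundred charts are reviewed, often under a stratified design, and these labels must serve both to train a prediction rule and to measure its accuracy. Gronsbell, Liu, Tian and Cai (2022) showed that imputing the missing labels gives more precise estimates of the Brier score and the overall misclassification rate (OMR). Their theory is asymptotic and covers a working regression model of fixed dimension. They handle overfitting by an ensemble cross-validation (CV) estimator with a heuristic justification, and they leave high-dimensional fits open. Behind these limitations lies a basic question. Can one give a valid interval for the accuracy of a rule trained on all the labels by an arbitrary method, without giving up precision?

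The theory of CV answers this question under stability assumptions. Stability gives mean squared error bounds (Rogers and Wagner, 1978; Kale, Kumar and Vassilvitskii, 2011), exponential bounds (Bousquet and Elisseeff, 2002) and central limit theorems (Austern and Zhou, 2020; Bayle et al., 2020). However, the stability of a black-box algorithm cannot be tested at the available sample size (Kim and Barber, 2023). For some algorithms the accuracy cannot be estimated from the training sample at all (Gastpar et al., 2024). Guarantees that avoid stability are known for special kinds of algorithm, such as empirical risk minimizers (Garg et al., 2021) and compression schemes (Garatti and Campi, 2026). Feldman et al. (2026) treat arbitrary algorithms, with bounds that depend on the size of the domain.

The closest work follows two lines. Kääriäinen (2005) validates an auxiliary classifier and adds its disagreement with the final classifier, measured on unlabeled data. This needs no assumptions. For a regular model with $p$ coefficients and $k$ held-out labels, though, the width is of order $k^{-1/2}+\sqrt{kp}/n$, which is at least $p^{1/4}n^{-1/2}$. The second line uses martingales. Progressive validation (Blum, Kalai and Langford, 1999) evaluates the average of a sequence of fits. The cram method (Jia, Imai and Li, 2024) evaluates the final fit by testing each increment on later observations, and its normal approximation again assumes stability. Sequential fits also appear in the PAC-Bayes bound of Mhammedi, Grünwald and Guedj (2019).

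This paper builds on both lines to construct an interval that is valid for every algorithm and efficient for stable ones. To our knowledge, no earlier interval has both properties. The main step is an exact identity. It writes the CV error as an average of martingales whose increments compare each refit with a subsample-averaged version of itself. Differences between prediction rules do not involve the outcome, so unlabeled data bound the variance of these martingales. Stability then affects the length of the interval and plays no part in its coverage.

Section 2 gives the setting and Section 3 the estimator. Section 4 contains the exponential inequality and the interval. Section 5 studies the length of the interval and proves lower bounds. Section 6 discusses limitations, and all proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Data Structure

Let $y\in\{0,1\}$ be the outcome and let $u=(x,\mathcal S)$ collect the covariates and a stratum indicator. The proportions $\rho_s=\mathrm P(\mathcal S=s)>0$, $s=1,\dots,S$, are known. The distribution is otherwise arbitrary. Write $m(u)=\mathrm P(y=1\mid u)$.

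The labeled data consist of $n\ge2$ independent *batches* $Z_1,\dots,Z_n$ and an independent *pilot sample*, which may be empty. Each batch contains $r_s\ge1$ independent draws from stratum $s$, for every $s$. A design with $n_s$ labels in stratum $s$ takes this form whenever $nr_s\le n_s$, with the remaining labels placed in the pilot. Under simple random sampling a batch is a single observation.

Let $\mathbb P_i$ be the weighted average over batch $i$ that gives weight $\rho_s/r_s$ to each draw from stratum $s$. The weights sum to one, and $\mathbb P_i$ is unbiased for the population mean. We also observe an independent unlabeled sample of $N$ copies of $u$, with empirical measure $\mathbb P_{\mathscr U}$.

### 2.2 Problem Set-Up

For $T\subseteq[n]=\{1,\dots,n\}$, let $f_T(u)\in[0,1]$ be the rule that the algorithm returns from the pilot and the batches in $T$. The algorithm may be any measurable map, and may include feature selection and tuning. It may use an independent seed that is held fixed across refits. Unlabeled data used in training count as part of the seed and are separate from the $N$ points above.

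The deployed rule is $\hat f=f_{[n]}$. Our target is its realized accuracy $D(\hat f)$, where
$$D(f)=\mathrm E\{y_0-f(u_0)\}^2$$
and the expectation is over a new observation only. This is the Brier score for a probability forecast and the OMR for a binary rule. Gronsbell et al. instead target the limit of the fitted rule, which need not exist for an arbitrary algorithm.

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the law of $u$. For $1\le j\le n$, the symbol $\mathrm{Av}_j$ denotes the average over all pairs $(T,i)$ with $|T|=n-j$ and $i\in[n]\setminus T$.

## 3 Estimation Procedure

### 3.1 Step 1: Imputation

Let $\tilde m(u)\in[0,1]$ be any imputation function fitted on the pilot. With no pilot, take $\tilde m=1/2$. Define
$$L(\varphi)=\mathrm E[\{y_0-\tilde m(u_0)\}\varphi(u_0)],\qquad L_i(\varphi)=\mathbb P_i[\{y-\tilde m(u)\}\varphi(u)].$$
Given the pilot, every fixed bounded $\varphi$ satisfies
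$$\mathrm EL_i(\varphi)=L(\varphi),\qquad \mathrm EL_i(\varphi)^2\le\|\varphi\|_2^2,\qquad |L(\varphi)|\le\|\varphi\|_1,\tag{1}$$
where the second relation is Jensen's inequality. As in Gronsbell et al., we use the fact that the loss $d(y,f)=y(1-2f)+f^2$ is affine in $y$. It gives
$$D(f)=\mathrm E\,d\{\tilde m(u_0),f(u_0)\}+L(1-2f).\tag{2}$$

### 3.2 Step 2: Cross-validated augmentation

Fix $k\in[n]$. We estimate the first term of (2) from the unlabeled sample and the second by leave-$k$-out CV:
$$\hat D=\mathbb P_{\mathscr U}\,d(\tilde m,\hat f)+\mathrm{Av}_k\,L_i(1-2f_T).$$

For $l\ge n-|T|$, let $f_{T,l}$ be the average of $f_{T'}$ over all $T'\subseteq T$ of size $\max(n-l,0)$. Put
$$X_i=L_i(1-2f_\varnothing),\qquad \mathcal E_k=\mathrm{Av}_k\,(L_i-L)(f_T-f_\varnothing).$$
By (2),
$$\hat D-D(\hat f)=(\mathbb P_{\mathscr U}-\mathrm P)\,d(\tilde m,\hat f)+\Big\{\frac1n\sum_{i=1}^nX_i-L(1-2f_\varnothing)\Big\}+2L(\hat f-f_{[n],k})-2\mathcal E_k.\tag{3}$$
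The first two terms are errors of ordinary sample means. The third is bounded by a distance between two known rules. The difficulty lies in $\mathcal E_k$, where each batch is used for both training and testing.

## 4 Finite-Sample Inference via Ensemble Refitting

For a set $T$ that omits $j=n-|T|\ge1$ batches, define
$$\Delta_T=f_T-\sum_{l=j+1}^\infty\frac{j}{l(l-1)}\,f_{T,l}.\tag{4}$$
The weights sum to one. Thus $\Delta_T$ is the difference between $f_T$ and an ensemble of rules fitted on subsamples of $T$, and $|\Delta_T|\le1$. With $w_k=1/k$ and $w_j=1/j^2$ for $j>k$, let
$$W=\sum_{j=k}^nw_j\,\mathrm{Av}_j\big\{L_i(\Delta_T)^2+\|\Delta_T\|_2^2\big\}.$$
For $\eta\in(0,1)$ define
$$R(w)=\inf_{\nu\in\mathbb Z}\Big\{\frac{\lambda_\nu w}2+\frac1{\lambda_\nu}\log\frac{8(1+\nu^2)}\eta\Big\},\qquad\lambda_\nu=2^\nu\sqrt n .$$
Up to an iterated logarithm of $nw$, this is of order $\sqrt w$.

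**Theorem 1.** *For every algorithm, every distribution, every $k\in[n]$ and every $\lambda\in\mathbb R$,*
$$\mathrm E\exp\big(\lambda\mathcal E_k-\lambda^2W/2\big)\le1 .$$
*Consequently $\mathrm P\{|\mathcal E_k|>R(W)\}\le\eta$.*

The proof is in Appendix A. The only unknown in $W$ is the covariate distribution. We therefore set
$$\hat W=\sum_{j=k}^nw_j\,\mathrm{Av}_j\big\{L_i(\Delta_T)^2+2\,\mathbb P_{\mathscr U}\Delta_T^2\big\}+\frac{4\log(1/\eta)}N,\qquad \hat B=\mathbb P_{\mathscr U}|\hat f-f_{[n],k}|.$$
Let $\hat\sigma^2$ be the unbiased sample variance of $X_1,\dots,X_n$, and let $z$ be the upper $\alpha/2$ standard normal quantile. The half-width of our interval is
$$H=\frac{z\hat\sigma}{\sqrt n}+2\hat B+2R(\hat W)+\xi,\qquad
\xi=\frac{z\sqrt{8\log(1/\eta)}}{n-1}+\frac2{n\eta}+3\sqrt{\frac{\log(2/\eta)}{2N}}.$$

**Theorem 2.** *For every algorithm, distribution and imputation method, and all $n\ge2$, $N\ge1$ and $k\in[n]$,*
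$$\mathrm P\{|\hat D-D(\hat f)|\le H\}\ge1-\alpha-6\eta .$$

The proof is in Appendix B. For stable algorithms, any fixed $\eta>0$ will have no first-order effect on the length. Theorem 2 is compatible with the impossibility of testing stability, because it makes no claim about how the algorithm behaves on other samples.

**Remark 1.** Theorem 1 does not depend on the outcome being binary. For any bounded loss, its proof applies with $f_T$ replaced by the loss of the fitted rule as a function of $(y,u)$, $L_i$ by $\mathbb P_i$, and $L$ by the population mean. The second moment of $\Delta_T$ is then at most the mean of $\sup_y\Delta_T(y,u)^2$, which again involves only covariates.

**Remark 2.** The averages over subsets can be sampled. The square of $\Delta_T$ is the mean of $(f_T-f_{T'})(f_T-f_{T''})$ over two independent subsamples drawn according to (4), and $L_i(\Delta_T)^2$ has the same form. By Chebyshev's inequality, $O(M)$ refits approximate $\hat D$, $\hat B$ and $\hat W$ within $C(M\eta)^{-1/2}$ with probability $1-\eta$, for an absolute constant $C$. Adding these margins preserves finite-sample coverage at the cost of one more $\eta$. The asymptotic conclusions below are unchanged if $M/n^2\to\infty$.

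## 5 Asymptotic Analysis

### 5.1 Length of the Interval

In this section the algorithm does not depend on the order of the batches. Write $f_t=f_{[t]}$ and $\|\varphi\|_*^2=\mathrm E\|\varphi\|_2^2$. Let $\mathcal F_t$ be generated by the seed, the pilot and $Z_1,\dots,Z_t$. Define
$$\beta=\|f_n-f_{n-1}\|_*,\qquad
\mu=\max_{n/2<t\le n}\|\mathrm E(f_t\mid\mathcal F_{t-1})-f_{t-1}\|_*,\qquad
\epsilon=\max_{t\le n}\|f_t-f_0\|_*.$$
Here $\beta$ is the usual mean-square stability of the predictions. The *drift* $\mu$ is the effect of one more batch after averaging over that batch. The quantity $\epsilon\le1$ measures how far the rule moves from the pilot fit. None of these is used to compute the interval.

For binary rules it is more informative to measure disagreement at several scales. We use the condition
$$\mathrm E\|f_{n-j}-f_{n-l}\|_1\le\delta\,l^a\qquad(0\le j<l\le n/2),\tag{5}$$
where $0\le a<1$. Finally, let $\sigma^2=\mathrm{var}(X_1\mid\mathcal F_0)$ and $\Psi(x)=x\sqrt{\log(e+|\log x|)}$. The function $\Psi$ is increasing and tends to zero at zero.

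**Theorem 3.** *Define $\tau$ in either of the following ways.*

*(a) Take $k=1$ and $\tau=\beta+\sqrt{\mu\epsilon}$.*

*(b) Assume (5), take $k\le n/2$, and let $\tau=\delta k^a+(\delta k^{a-1})^{1/2}$. If $k\asymp\delta^{-1/(1+a)}$, then $\tau\asymp\delta^{1/(1+a)}$.*

*Then, with $C$ depending only on $\alpha$, $\eta$ and, in case (b), $a$,*
$$\mathrm E\big|\sqrt n\,H-z\sigma\big|\le C\,\Psi\big(\sqrt n\,\tau+\epsilon+\sqrt{n/N}+n^{-1/2}\big).$$

The proof is in Appendix C. The distribution, the dimension and the algorithm may all change with $n$. Since $\sigma\le1$ and $\epsilon\le1$, part (a) has the following immediate consequence.

**Corollary 1.** *Let $k=1$ and $\mu=O(1/n)$.*

*(i) If $\beta=O(n^{-1/2})$ and $N\ge n$, then $\mathrm EH=O(n^{-1/2})$. No pilot is needed.*

*(ii) If $\beta=o(n^{-1/2})$, $\epsilon\to0$ and $N/n\to\infty$, then $\sqrt n\,H=z\sigma+o_p(1)$.*

**Remark 3.** Suppose we knew $m$ and the covariate distribution, and had $n$ fresh batches with which to evaluate $\hat f$. The resulting estimator would have variance $\sigma_{\rm eff}^2/n$, where
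$$\sigma_{\rm eff}^2=\sum_s\frac{\rho_s^2}{r_s}\,\mathrm E\big[m(u_0)\{1-m(u_0)\}\{1-2\hat f(u_0)\}^2\mid\mathcal S_0=s\big].$$
This is the variance of Gronsbell et al. for a prespecified rule and a correct imputation model. The triangle inequality for standard deviations gives
$$|\sigma-\sigma_{\rm eff}|\le\|\tilde m-m\|_2+2\|\hat f-f_0\|_2 .$$
In case (ii), with a consistent imputation and a pilot of size $o(n)$, our interval therefore matches this oracle to first order. We call the conclusion of (ii) *efficiency*.

### 5.2 Logistic Regression and Subsampled Ensembles

Let $g$ be the logistic function and $x\in\mathbb R^p$. Let $\hat\theta$ solve the weighted score equation $\sum_i\mathbb P_i[x\{y-g(\theta^\top x)\}]=0$, summed over the training batches. Set $\hat\theta=0$ if there is no unique root. The design constants $S$, $r_s$ and $\rho_s$ are fixed, and $K\ge1$ does not depend on $n$ or $p$. The model may be misspecified.

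**Condition 1.** For every unit vector $v$, the variable $v^\top x$ has sub-Gaussian norm at most $K$ and second moment at least $1/K$. The population score equation has a root $\bar\theta$ with $\|\bar\theta\|\le K$.

**Condition 2.** For $\theta$ and $\theta'$ within distance $1/K$ of $\bar\theta$, the classifiers $I\{g(\theta^\top x)>c\}$ and $I\{g(\theta'^\top x)>c\}$ disagree with probability at most $K\|\theta-\theta'\|$.

**Theorem 4.** *Let the pilot consist of $n_0\ge1$ batches. There are constants $c_0,C>0$ for which the following hold.*

*(a) Under Condition 1 and $p\le c_0n$, the rule $g(\hat\theta^\top x)$ has $\beta\le C\sqrt p/n$, $\mu\le C/n$ and $\epsilon^2\le Cp/n_0$.*

*(b) Under Conditions 1–2 and $p\le c_0n$, the rule $I\{g(\hat\theta^\top x)>c\}$ satisfies (5) with $a=1/2$ and $\delta=C\sqrt p/n$. It also has $\epsilon^2\le C\sqrt{p/n_0}$.*

*(c) Let the rule be the average of an arbitrary $[0,1]$-valued base learner over all subsets of $b$ training batches, where $b\le n_0/2$. For every distribution, $\beta^2\le Cb/n^2$, $\mu^2\le Cb/n^3$ and $\epsilon^2\le Cb/n_0$.*

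The proof is in Appendix D. Suppose $N/n\to\infty$, and take $n_0=\lceil\sqrt{np}\,\rceil$ in (a) and (b) and $n_0=\lceil\sqrt{nb}\,\rceil$ in (c). Theorems 3 and 4 give three conclusions.

- For the Brier score of logistic regression, the length is $O_p(n^{-1/2})$ for $p\le c_0n$. The interval is efficient when $p=o(n)$.
- For the OMR, the choice $k=\lceil(n^2/p)^{1/3}\rceil$ gives $\tau\asymp(p/n^2)^{1/3}$. The interval is efficient when $p=o(\sqrt n)$.
- For the Brier score of any subsampled ensemble, the interval is efficient when $b=o(n)$.

Part (c) is a form of the known stability of bagging (Soloff, Barber and Willett, 2024).

### 5.3 Optimality and the Role of Unlabeled Data

The lower bounds use simple random sampling with $n$ labels and no pilot. Call an estimator a *subset procedure* if it depends only on the labeled data, the covariate distribution, the $2^n$ rules $f_T$ and independent randomness. This class contains $K$-fold, nested and ensemble CV, the jackknife, and our procedure.

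**Theorem 5.**

*(a) For each $\beta_0\in(0,1]$ there are an algorithm and a family of distributions with a common covariate law such that $\beta\le\beta_0$, $\epsilon\le\beta_0$ and $\mu=0$. Every estimator of the Brier score, even one that knows the algorithm and the covariate law, has error at least $\beta_0/4$ with probability at least $1/4$ under some member of the family.*

*(b) Let $2\le k\le n/2$, $0\le a<1$ and $\delta=k^{-1-a}$. For every subset procedure there are a distribution and a classification algorithm that satisfy (5), with $\epsilon^2\le1/k$, such that the estimated OMR has error at least $\delta^{1/(1+a)}/20$ with probability at least $2/5$.*

*(c) For every prime $q$ there are a classification algorithm and a distribution $\mathrm P_0$ with $\beta,\mu,\epsilon\le q^{-1/2}$ and the following property. Suppose an interval uses no unlabeled data and covers the OMR of this algorithm with probability at least $1-\alpha$ under every distribution. Then under $\mathrm P_0$ its length is at least $1-1/q$ with probability at least $1-2\alpha-n^2/q$.*

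The proof is in Appendix E. Applied to midpoints, parts (a) and (b) bound the length of any valid interval from below. The terms $\beta$ and $\delta^{1/(1+a)}$ in Theorem 3 are therefore sharp up to the iterated logarithm in $\Psi$. That logarithm does not affect the efficiency thresholds, which require these terms to be $o(n^{-1/2})$. These are statements about classes of algorithms with given stability. They do not exclude a better method tailored to logistic regression.

Part (c) shows that unlabeled data do more here than reduce a variance. For large $q$, every valid supervised interval is essentially uninformative in that example, while ours has length $O_p(n^{-1/2})$ once $N\ge n$.

## 6 Discussion

With unlabeled covariates, the same labels can be used to train an arbitrary rule and to give a finite-sample interval for its accuracy. If the refits behave erratically, the interval widens. If they are stable, the guarantee costs nothing to first order.

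Several questions remain. We do not know whether the drift term in Theorem 3(a) is necessary. The lower bound for the OMR does not cover procedures that inspect the algorithm or run it on synthetic data. The constants in $H$ are conservative, the number of refits in Remark 2 is large, and we have not carried out numerical studies. Both will need improvement before the method is used with a few hundred labels.

## Appendix

### A Exponential Inequality for the CV Error

We prove Theorem 1 conditionally on the pilot and the seed. Averaging over permutations follows Hoeffding's (1963) treatment of U-statistics. The supermartingale is of the standard self-normalized kind (Bercu and Touati, 2008).

For a permutation $\pi$ of $[n]$ and $j\in[n]$, write
$$j'=\max(j,k),\qquad T_j=\{\pi(1),\dots,\pi(n-j')\},\qquad i_j=\pi(n-j+1).$$
Define
$$M_\pi=\sum_{j=1}^n\frac{(L_{i_j}-L)(\Delta_{T_j})}{j'},\qquad
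W_\pi=\sum_{j=1}^n\frac{L_{i_j}(\Delta_{T_j})^2+\|\Delta_{T_j}\|_2^2}{j'^{\,2}}.$$

**Lemma A1.** *The averages of $M_\pi$ and $W_\pi$ over all permutations are $\mathcal E_k$ and $W$.*

*Proof.* For uniform $\pi$, the pair $(T_j,i_j)$ is uniform over the pairs in $\mathrm{Av}_{j'}$. Exactly $k$ indices $j$ have $j'=k$. This proves the claim for $W_\pi$. It also shows that the average of $M_\pi$ is
$$Y_k+\sum_{j=k+1}^n\frac{Y_j}j,\qquad\text{where } Y_j=\mathrm{Av}_j\,(L_i-L)(\Delta_T).\tag{A.1}$$

Let $(T,i)$ be uniform for $\mathrm{Av}_j$, and let $T'$ be a uniform subset of $T$ of size $n-l$, where $j<l\le n$. Then $(T',i)$ is uniform for $\mathrm{Av}_l$. Subtracting $f_\varnothing$ from every rule leaves (4) unchanged and makes the terms with $l\ge n$ vanish. Hence
$$Y_j=\mathcal E_j-\sum_{l=j+1}^n\frac j{l(l-1)}\,\mathcal E_l .$$
Substitute this into (A.1). The coefficient of $\mathcal E_k$ is one. For $l>k$, the coefficient of $\mathcal E_l$ is
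$$\frac1l-\frac{k+(l-1-k)}{l(l-1)}=0.\qquad\square$$

For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. For $x\ge0$ this follows from $x-x^2/2\le\log(1+x)$, and for $x\le0$ from $e^x\le1+x+x^2/2$. Taking $x=\lambda L_i(\varphi)$ and using (1), we obtain for fixed $\varphi$
$$\mathrm E\exp\Big[\lambda(L_i-L)(\varphi)-\frac{\lambda^2}2\{L_i(\varphi)^2+\|\varphi\|_2^2\}\Big]\le1 .\tag{A.2}$$

Fix $\pi$ and reveal the batches in the order $\pi(1),\dots,\pi(n)$. The function $\Delta_{T_j}/j'$ is determined before batch $i_j$ is revealed. Applying (A.2) conditionally at each step gives
$$\mathrm E\exp(\lambda M_\pi-\lambda^2W_\pi/2)\le1 .$$
Lemma A1 and the convexity of the exponential now give the first assertion of Theorem 1.

By Markov's inequality, applied with $\lambda=\pm\lambda_\nu$,
$$\mathrm P\Big\{|\mathcal E_k|>\frac{\lambda_\nu W}2+\frac1{\lambda_\nu}\log\frac{8(1+\nu^2)}\eta\Big\}\le\frac\eta{4(1+\nu^2)} .$$
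Since $\sum_{\nu\in\mathbb Z}(1+\nu^2)^{-1}<4$, a union bound gives the second assertion. $\square$

### B Coverage of the Interval

We use two published results on i.i.d. variables $X_i\in[-1,1]$ with variance $\sigma^2$.

- By Maurer and Pontil (2009, Theorem 10), each of $\sigma-\hat\sigma$ and $\hat\sigma-\sigma$ exceeds $\{8\log(1/\eta)/(n-1)\}^{1/2}$ with probability at most $\eta$.
- By Goldstein (2010), the Wasserstein-1 distance between the standardized sum and the standard normal law is at most $\mathrm E|X_1-\mathrm EX_1|^3/(\sigma^3\sqrt n)$.

We bound the four terms of (3), conditionally on the pilot and the seed.

*First term.* We have $d(\tilde m,\hat f)\in[0,1]$. Given the labeled data, Hoeffding's inequality bounds this term in absolute value by $\{\log(2/\eta)/(2N)\}^{1/2}$, except with probability $\eta$.

*Second term.* Since $|X_1-\mathrm EX_1|\le2$, Goldstein's bound couples this term with $\sigma G/\sqrt n$, where $G$ is standard normal, so that the mean absolute difference is at most $2/n$. This also holds when $\sigma=0$. The term is therefore at most $z\sigma/\sqrt n+2/(n\eta)$ in absolute value, except with probability $\alpha+\eta$. Replacing $\sigma$ by its Maurer–Pontil upper bound costs another $\eta$.

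*Third term.* By (1) and Hoeffding's inequality, its absolute value is at most $2\hat B+2\{\log(2/\eta)/(2N)\}^{1/2}$, except with probability $\eta$.

*Fourth term.* Let $V(u)=\sum_jw_j\mathrm{Av}_j\Delta_T(u)^2$, so that $0\le V\le2$. On this range $e^{-V/2}\le1-V/4$. Given the labeled data, it follows that
$$\mathrm E\exp\{N(\mathrm PV/4-\mathbb P_{\mathscr U}V/2)\}\le1 .$$
Thus $\mathrm PV\le2\,\mathbb P_{\mathscr U}V+4\log(1/\eta)/N$, which says that $W\le\hat W$, except with probability $\eta$. Since $R$ is nondecreasing, Theorem 1 gives $|\mathcal E_k|\le R(\hat W)$ except with probability $2\eta$.

The four bounds sum to at most $H$, and the failure probabilities sum to $\alpha+6\eta$. This proves Theorem 2. $\square$

### C Length of the Interval

**Lemma A2.** *If $\|f_T-f_{T,l}\|_*\le\phi_l$ whenever $k\le n-|T|<l$, then*
$$\mathrm E\hat W\le12\sum_{l>k}\frac{\phi_l^2}{l^2}+\frac{4\log(1/\eta)}N .$$

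*Proof.* Put $b_i=I(i\ge k)\,\phi_{i+1}/(i+1)$ and $j'=\max(j,k)$. If $|T|=n-j'$, the triangle inequality in (4) gives
$$\frac{\|\Delta_T\|_*}{j'}\le\sum_{l>j'}\frac{\phi_l}{l(l-1)}=\sum_{i\ge j}\frac{b_i}i .$$
By (1), the expected value of the sum in $\hat W$ is at most $3\sum_{j\ge1}(\sum_{i\ge j}b_i/i)^2$. The dual Hardy inequality states that $\sum_{j\ge1}(\sum_{i\ge j}b_i/i)^2\le4\sum_ib_i^2$ (Hardy, Littlewood and Pólya, 1952, Theorem 331). $\square$

*Case (a).* Given $\mathcal F_0$, let $\hat f=\sum_{A\subseteq[n]}F^A$ be the orthogonal Hoeffding decomposition. Define
$$F_T=\mathrm E(\hat f\mid\mathcal F_0,\,Z_i:i\in T)=\sum_{A\subseteq T}F^A,\qquad v_h=\sum_{|A|=h}\|F^A\|_*^2 .$$
By symmetry, and because conditional expectation minimizes mean squared error,
$$\sum_h\frac hn\,v_h=\sum_{A\ni n}\|F^A\|_*^2=\|\hat f-F_{[n-1]}\|_*^2\le\beta^2 .\tag{C.1}$$

Define $F_{T,l}$ from the $F_T$ as $f_{T,l}$ was defined from the $f_T$. A uniform subset of $T$ of size $\max(n-l,0)$ omits any given element of $T$ with probability at most $l/n$. The coefficient of $F^A$ in $F_T-F_{T,l}$ is the probability that this subset fails to contain $A$. Therefore
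$$\|F_T-F_{T,l}\|_*^2\le\sum_hv_h\min(1,hl/n)^2 .\tag{C.2}$$
The square on the minimum comes from averaging over subsamples. A single subsample would give only its first power, and the sum below would gain a factor of order $\log n$.

Next, write $F_{[t]}-f_t=\mathrm E(f_n-f_t\mid\mathcal F_t)$ and telescope. This shows that $\|F_T-f_T\|_*\le\kappa_{n-|T|}$, where
$$\kappa_l=\min(l\mu,2\epsilon)\ \ \text{for } l\le n/2,\qquad \kappa_l=2\epsilon\ \ \text{for } l>n/2 .$$
As $\kappa_l$ is nondecreasing, Lemma A2 applies with
$$\phi_l^2=2\sum_hv_h\min(1,hl/n)^2+8\kappa_l^2 .$$
For $s,t\ge0$ we have $\sum_{l\ge1}\min(s,t/l)^2\le\int_0^\infty\min(s,t/x)^2\,dx=2st$. Together with (C.1), this gives
$$\sum_{l>1}\frac{\phi_l^2}{l^2}\le4\beta^2+32\mu\epsilon+\frac{128\,\epsilon^2}n .$$
Also $\mathrm E\hat B\le\beta$.

*Case (b).* Rules take values in $[0,1]$, so $\|f-f'\|_2^2\le\|f-f'\|_1$. By Jensen's inequality and (5), we may take $\phi_l^2=\delta l^a$ for $l\le n/2$ and $\phi_l^2=4\epsilon^2$ otherwise. Hence
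$$\sum_{l>k}\frac{\phi_l^2}{l^2}\le\frac{\delta k^{a-1}}{1-a}+\frac{16\,\epsilon^2}n,\qquad \mathrm E\hat B\le\delta k^a .$$

*Conclusion.* In both cases,
$$\mathrm E\hat B\le\tau,\qquad \mathrm E\hat W\le C(\tau^2+\epsilon^2/n+1/N).$$
The function $R$ is an infimum of affine functions, so it is concave and $\mathrm ER(\hat W)\le R(\mathrm E\hat W)$.

For $x>0$, put $\Lambda=\log(e+|\log x|)$ and choose $\nu$ with $\sqrt\Lambda/x\le2^\nu<2\sqrt\Lambda/x$. Then $\log\{8(1+\nu^2)/\eta\}\le C\Lambda$, and so $\sqrt n\,R(x^2/n)\le C\Psi(x)$.

Integrating the Maurer–Pontil bounds gives $\mathrm E|\hat\sigma-\sigma|\le Cn^{-1/2}$. Finally, $\sqrt n\,\xi\le C(n^{-1/2}+\sqrt{n/N})$. Since $x\le\Psi(x)$ and $\Psi(Cx)\le C'\Psi(x)$, Theorem 3 follows. $\square$

### D Stability of Logistic Regression and Subsampled Ensembles

In this appendix $t$ counts all training batches, including the pilot, and $\mathrm E_t$ is expectation given the first $t$. Constants depend only on $K$ and the design. We may assume that $n$ exceeds any fixed constant.

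Let $\mathbb Q_t=t^{-1}\sum_{i\le t}\mathbb P_i$. Define
$$U_i(\theta)=\mathbb P_i[x\{g(\theta^\top x)-y\}],\qquad \bar U_t=t^{-1}\sum_{i\le t}U_i,$$
and let $\theta_t$ be the fitted coefficient vector. Let $\mathcal B$ be the ball of radius $1/K$ about $\bar\theta$.

*A regular event.* For a suitable $c_1>0$, let $G_t$ be the event that the following four bounds hold:

1. $\nabla\bar U_t(\theta)\succeq c_1I$ for all $\theta\in\mathcal B$;
2. $\|\bar U_t(\bar\theta)\|\le c_1/(2K)$;
3. $\|\mathbb Q_txx^\top\|_{\rm op}\le C$;
4. every covariate vector in the first $t$ batches has norm at most $C\sqrt t$.

For $t\ge Cp$ we have $\mathrm P(G_t^c)\le Ce^{-t/C}$. Bounds 2–4 are the usual covering-net estimates for sub-Gaussian vectors (Vershynin, 2018, Chapter 4).

For bound 1, the Paley–Zygmund inequality and the sub-Gaussian tail show that the sets
$$\{x:|v^\top x|\ge1/C,\ |\theta^\top x|\le C\},\qquad \|v\|=1,\ \theta\in\mathcal B,$$
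have probability bounded away from zero. They form a class of VC dimension $O(p)$. In each stratum, the expected uniform deviation of their empirical frequencies is $O(\sqrt{p/t})$ (Vershynin, 2018, Section 8.3). The bounded differences inequality then bounds their $\mathbb Q_t$-measures away from zero with the stated probability. This gives bound 1.

On $G_t$, strong convexity implies that the root $\theta_t$ exists, is unique, and lies within $1/(2K)$ of $\bar\theta$. It also gives
$$c_1\|\theta-\theta'\|\le\|\bar U_t(\theta)-\bar U_t(\theta')\|\qquad(\theta,\theta'\in\mathcal B).\tag{D.1}$$

*Bounds on $\epsilon$, $\beta$ and $\delta$.* By (D.1),
$$\mathrm E[\|\theta_t-\bar\theta\|^2;G_t]\le C\,\mathrm E\|\bar U_t(\bar\theta)\|^2\le Cp/t .\tag{D.2}$$
Let $s<t\le2s$. On $G_s\cap G_t$, (D.1) gives
$$c_1\|\theta_t-\theta_s\|\le t^{-1}\Big\|\sum_{i=s+1}^tU_i(\theta_s)\Big\| .$$
Given the first $s$ batches, the summands are i.i.d. Their second moment is at most $Cp$, and their mean has norm at most $C\|\theta_s-\bar\theta\|$. Using (D.2),
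$$\mathrm E[\|\theta_t-\theta_s\|^2;G_s\cap G_t]\le C(t-s)p/t^2 .\tag{D.3}$$

Condition 1 gives $\|g(\theta^\top x)-g(\theta'^\top x)\|_2\le C\|\theta-\theta'\|$. Condition 2 gives the same bound in $L_1$ for the classifiers. The rules are bounded, so the complements of the regular events contribute only exponentially small terms. Thus (D.3) yields the bounds on $\beta$ and $\delta$, and (D.2) yields those on $\epsilon$. The latter are trivial when $n_0<Cp$.

*Bound on $\mu$.* Let $t\ge n/2-1$ and $G=G_t\cap G_{t+1}$. On $G$, put
$$\gamma=\theta_{t+1}-\theta_t,\qquad J=\nabla\bar U_t(\theta_t),\qquad \gamma_0=-t^{-1}J^{-1}U_{t+1}(\theta_{t+1}).$$
Set $\gamma=\gamma_0=0$ off $G$. On $G$, the score equation gives $\bar U_t(\theta_{t+1})=J\gamma_0$.

Let $v$ be any vector determined by the first $t$ batches. On $G_t$ we have $|v^\top\gamma_0|\le t^{-1}\mathbb P_{t+1}|v^\top J^{-1}x|$. Therefore
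$$\mathrm E_t(v^\top\gamma_0)^4\le C\|v\|^4/t^4,\qquad \|\mathrm E_t\gamma_0\|\le C/t .\tag{D.4}$$

By bound 4, $\|\gamma_0\|\le C/\sqrt t$, so $\theta_t+\gamma_0\in\mathcal B$ on $G$. Taylor's theorem and bound 3 give
$$\|\bar U_t(\theta_t+\gamma_0)-J\gamma_0\|\le C\{\mathbb Q_t(\gamma_0^\top x)^4\}^{1/2}.$$
Combining this with (D.1) and (D.4),
$$\mathrm E_t\|\gamma-\gamma_0\|\le Ct^{-2}(\mathbb Q_t\|x\|^4)^{1/2}.$$
Since $\mathrm E\|x\|^4\le Cp^2$ and $p\le t$, we conclude that $\mathrm E\|\mathrm E_t\gamma\|^2\le C/t^2$.

On $G$, the change in the rule is $g'(\theta_t^\top x)\gamma^\top x$ plus a remainder of $L_2$ norm at most $C\|\gamma\|^2$. By (D.1), $\|\gamma\|\le Ct^{-1}\mathbb P_{t+1}\|x\|$, so $\mathrm E_t\|\gamma\|^2\le Cp/t^2\le C/t$. The event $G^c$ contributes at most $\mathrm P(G^c)^{1/2}$ to the drift. Hence $\mu\le C/n$, which completes parts (a) and (b) of Theorem 4.

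*Subsampled ensembles.* Given the seed, the rule based on $t\ge2b$ batches is a U-statistic of order $b$. Let $v_h(t)$ be the squared $\|\cdot\|_*$ norm of its Hoeffding component of degree $h\ge1$. Then
$$v_h(t)=\binom bh\binom th^{-1}v_h(b)\le(b/t)^h\,v_h(b),\qquad\sum_hv_h(b)\le1 .$$
The mean of the rule does not depend on $t$, so $\epsilon^2\le4b/n_0$.

Applying $\mathrm E_t$ to the degree-$h$ component at size $t+1$ gives $1-h/(t+1)$ times the component at size $t$. The squared drift is therefore
$$(t+1)^{-2}\sum_hh^2v_h(t)\le Cb/t^3 .$$
The remaining part of the increment is orthogonal to the drift, and its squared norm is
$$(t+1)^{-1}\sum_hh\,v_h(t+1)\le Cb/t^2 .$$
This proves part (c). $\square$

### E Lower Bounds

*Part (a).* We rescale the parity example used by Elder (2016) and Gastpar et al. (2024), and add a sign that removes the drift.

Let $x=(v,\zeta)$ be uniform on $\mathbb F_2^{n+1}\times\{-1,1\}$. Let $y=\langle\gamma,v\rangle\in\{0,1\}$, where $\gamma\in\mathbb F_2^{n+1}$ indexes the family. Let $\hat\gamma$ be the first vector, in a fixed order, that is consistent with the sample, and let $\omega=\zeta_1\cdots\zeta_n$. Set $f_T=1/2$ for $|T|<n$, and
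$$\hat f(x)=\tfrac12+\beta_0\,\omega\,\big(\langle\hat\gamma,v\rangle-\tfrac12\big).$$
Then $\beta=\epsilon=\beta_0/2$, and $\mu=0$ because $\zeta_n$ is an independent fair sign. Orthogonality of parities gives
$$D(\hat f)=\frac{1+\beta_0^2}4-\frac{\beta_0\,\omega}2\,I(\hat\gamma=\gamma).$$

Give $\gamma$ the uniform prior. The vectors $v_1,\dots,v_n$ are linearly independent with probability at least $1-\sum_{j\ge2}2^{-j}=1/2$. In that case exactly two values of $\gamma$ are consistent with the sample. The posterior of $D(\hat f)$ is then uniform on two points at distance $\beta_0/2$. This proves (a).

*Part (b).* Let $x$ be uniform on $[q]$ for a large integer $q$, and let $y=m(x)$ for a function $m:[q]\to\{0,1\}$. Put $h=\lceil n/k\rceil$. The seed of the algorithm marks each $h$-subset of $[q]$ independently with probability $\pi=\{8\binom nh\}^{-1}$.

Let $\mathcal X_T$ be the set of covariate values indexed by $T$. The algorithm depends on $m$ and on a bit $\omega$. It returns
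$$f_T(x)=I\{m(x)=\omega\}\;I\{x\in A\subseteq\mathcal X_T\cup\{x\}\text{ for some marked set }A\}.$$

We first check (5). Since $n/k\le h\le2n/k$ and $n/2\le n-h+1\le n$,
$$\frac1{8k}\le\pi\binom n{h-1}=\frac h{8(n-h+1)}\le\frac1{2k}.\tag{E.1}$$
If $f_{n-j}(x)\ne f_{n-l}(x)$, then some marked set consists of $x$ and the values at $h-1$ sample indices, at least one of which is among the last $l$. There are at most $\binom n{h-1}\min\{1,(h-1)l/n\}$ such index sets. Hence, for every $m$ and $\omega$ and all $0\le j<l\le n$,
$$\mathrm E\|f_{n-j}-f_{n-l}\|_1\le\frac1{2k}\min(1,l/k)\le\delta l^a .$$
This gives (5) and $\epsilon^2\le1/k$.

Now let $\omega$ and the values of $m$ be independent fair bits. Let $\mathcal A$ be the event that the sampled covariates are distinct and that $\mathcal X_{[n]}$ contains no marked set. Then $\mathrm P(\mathcal A)\ge7/8-n^2/q$.

On $\mathcal A$, every $f_T$ vanishes on $\mathcal X_{[n]}$. All refits are then determined by the labeled sample, the marks, and the bits $I\{m(x)=\omega\}$ for $x\notin\mathcal X_{[n]}$. This collection also determines $\mathcal A$, and it is independent of $\omega$. So any subset procedure $\tilde D$ satisfies
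$$\mathrm P\{(1-2\omega)(\tilde D-1/2)\le0\}\ge\mathrm P(\mathcal A)/2 .\tag{E.2}$$

On the other hand,
$$D(\hat f)=\|m\|_1+(1-2\omega)\|\hat f\|_1 .$$
Given distinct covariates, the values $\hat f(x)$ for $x\notin\mathcal X_{[n]}$ are i.i.d. By (E.1), their mean is at least $\frac12(1-e^{-1/(8k)})>1/(17k)$. As $q\to\infty$, the law of large numbers gives $\|m\|_1\to1/2$, and
$$(1-2\omega)\{D(\hat f)-1/2\}\ge\frac1{20k}$$
with probability tending to one. By (E.2), the error is at least $1/(20k)$ with probability at least $7/16-o(1)$. For large $q$ this exceeds $2/5$, and the same bound must hold for some fixed $m$ and $\omega$. This proves (b).

*Part (c).* Let $y=0$ and $x\in\mathbb F_q^2$. If the algorithm receives $n$ points with distinct first coordinates, it returns the indicator of the graph of their interpolating polynomial of degree less than $n$. Otherwise it returns zero.

Let $x$ be uniform on $\mathbb F_q^2$ under $\mathrm P_0$. Every graph has probability $1/q$, so $\beta,\mu,\epsilon\le q^{-1/2}$. For a polynomial $Q$ of degree less than $n$, let $x$ be uniform on the graph of $Q$ under $\mathrm P_Q$.

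Let $\mathcal A$ be the event that the first coordinates are distinct. It has the same probability, at least $1-n^2/q$, under all these laws. On $\mathcal A$, the OMR is $1/q$ under $\mathrm P_0$ and $1$ under $\mathrm P_Q$.

The values of a uniformly random $Q$ at $n$ distinct points are independent and uniform. On $\mathcal A$, the sample therefore has the same law under the mixture of the $\mathrm P_Q$ as under $\mathrm P_0$. A valid interval $\mathcal I$ must then satisfy both
$$\mathrm P_0(\mathcal A,\ 1\notin\mathcal I)\le\alpha\qquad\text{and}\qquad\mathrm P_0(\mathcal A,\ 1/q\notin\mathcal I)\le\alpha .$$
It contains both $1/q$ and $1$ with probability at least $1-2\alpha-n^2/q$. This completes the proof of Theorem 5. $\square$
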